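\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathcal N}
\newcommand{\sem}[1]{[\![#1]\!]}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{Exact Reduction of Neural Networks via Affine Lumping, with Optimal Approximation Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Reduction of NNs via Affine Lumping}
\institute{}
\maketitle

\begin{abstract}
Proportional exact lumpability, due to Ressi, Romanello, Piazza and Rossi, removes neurons from a ReLU or LeakyReLU network without data and without changing any output. However, the layers it returns can be arbitrarily wider than necessary.

We replace partitions of the neurons by affine maps and obtain an exact reduction with a guarantee on its size. For networks of any depth, a deterministic polynomial-time algorithm brings every hidden layer within a factor $5/3$ of the narrowest layer that can take its place. If the inputs of the layer are restricted to a box, the factor is $3/2$.

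Both constants are optimal. Already for one hidden layer, improving either of them is Unique-Games-hard under randomized reductions. Given the recent proof of the Unique Games Conjecture, such an improvement would imply $\mathrm{NP}=\mathrm{ZPP}$.
\end{abstract}

\section{Introduction}
The memory and the time needed to evaluate a \textit{Neural Network} (\textit{NN}) grow with the widths of its layers, so trained networks are often compressed before they are deployed. \textit{Pruning}, \textit{quantization} and \textit{low-rank decomposition} usually alter the computed function, and data are then needed to measure and repair the damage. An \textit{exact} reduction needs no such step, and every input-output property verified on the small network also holds for the large one.

Exact reduction has a long history in performance evaluation, where \textit{lumpability} is used to aggregate the states of a Markov chain \cite{buchholz}. Ressi, Romanello, Piazza and Rossi \cite{ressi22} applied this idea to NNs. Their main theorem says that ReLU or LeakyReLU neurons whose incoming weights and biases are positively proportional can be merged without changing the semantics. The coarsest such quotient is easy to compute. It need not be small, since a layer can contain redundancy that no proportional pair of neurons reveals.

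This paper determines how close to the minimum an efficient exact reduction of a layer can get. Let $\omega_\ell$ be the least number of neurons in a layer that computes, with arbitrary real weights, the same map as layer $\ell$ from the values of layer $\ell-1$ to the pre-activations of layer $\ell+1$. We introduce \textit{affine lumping}, which preserves the semantics and includes proportional merging, and we compute in polynomial time an affine lumping with widths
$$n'_\ell\le \tfrac53\,\omega_\ell\quad\text{on unrestricted inputs},\qquad n'_\ell\le \tfrac32\,\omega_\ell\quad\text{on boxes},$$
for all hidden layers at once (Theorem~\ref{thm:main}). We then prove matching lower bounds for all polynomial-time algorithms, whether or not they use lumping (Theorem~\ref{thm:hard}). For one hidden layer and linear outputs, $\omega_1$ is the size of a smallest equivalent network with one hidden layer. For deeper networks the comparison is layer by layer, and we make no claim about networks with unrelated internal representations.

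Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prel} fixes the notation. The reduction is developed in Section~\ref{sec:affine}, and its optimality is proved in Section~\ref{sec:hard}. Section~\ref{sec:conclusion} collects some open questions.

\section{Related Work}\label{sec:related}
Proportional lumping \cite{ressi22}, further developed in \cite{ressi24}, extends the bisimulation quotient of Prabhakar \cite{prabhakar}. On bounded domains, Serra et al.\ \cite{serra20,serra21} remove or merge neurons that never change sign. They detect such neurons by integer programming, which in deep layers can find more of them than a bounding box does. None of these methods has a bounded ratio to the minimum width, even with one hidden layer (Example~\ref{ex:gap}).

A second line of work describes all the shallow networks that compute a given function. The symmetries arising from $\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)=y$ are studied by Petzka et al.\ \cite{petzka} and by Ramakrishnan \cite{rama}. Dereich and Kassing \cite{dereich} show that a representable scalar function which bends along $m$ hyperplanes needs $m$, $m+1$ or $m+2$ neurons, and they characterize the three cases. Hidden layers have vector outputs, and then the excess over $m$ is unbounded. The closest result to ours is due to Lindsey \cite[Section~5]{lindsey}, who expresses this excess as a minimum over exponentially many orientations and subsets of the hyperplanes. Lemma~\ref{lem:cost} below is her formula, with routine extensions to LeakyReLU and to boxes. Our contribution is to determine how well this minimum can be approximated. A factor $2$ is easy to read off the formula, and we know of no earlier better ratio or constant-factor hardness result for it.

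Hardness is known for other problems with two hidden layers, such as minimizing the number of neurons under an $L^p$ error bound \cite{lee} and deciding whether a network has more than one linear region \cite{stargalla}. Our algorithm uses the half-integral relaxation of submodular vertex cover, due to Iwata and Nagano \cite{iwata} (see also \cite{hochbaum}), with a rounding step specific to our problem. Our lower bound starts from a theorem of Bansal and Khot \cite{bansal}.

\section{Preliminaries}\label{sec:prel}
As in \cite{ressi22}, we write $[k]=\{0,\dots,k\}$, $(k]=\{1,\dots,k\}$ and $(k)=\{1,\dots,k-1\}$. The matrices $[M,M']$ and $[M;M']$ are obtained by placing $M$ and $M'$ side by side and one above the other, respectively. In algorithmic statements the data are rational and time is measured in bit operations.

\subsection*{Neural Networks}
For $0\le\alpha<1$, the \emph{rectifier} of slope $\alpha$ is $\sigma(y)=\max(y,\alpha y)$, applied coordinatewise to vectors. This is ReLU for $\alpha=0$ and LeakyReLU otherwise. With $\gamma=(1+\alpha)/2$ and $\eta(y)=(1-\alpha)|y|/2$ we have
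\begin{equation}\label{eq:split}
\sigma(\lambda y)=|\lambda|\,\eta(y)+\gamma\lambda y\quad(\lambda\in\R),\qquad \sigma(y)-\sigma(-y)=2\gamma y .
\end{equation}

\begin{definition}[Neural Network]
A NN $\NN$ with widths $n_0,\dots,n_k$ consists of affine maps $g_\ell(x)=W_\ell x+b_\ell$ from $\R^{n_{\ell-1}}$ to $\R^{n_\ell}$ for $\ell\in(k]$, rectifiers $\sigma_\ell$ for $\ell\in(k)$, and an arbitrary output activation $\sigma_k$. Its semantics is
$$\sem{\NN}=\sigma_k\circ g_k\circ\dots\circ\sigma_1\circ g_1 .$$
\end{definition}
We allow a hidden layer to be empty, in which case the next one is constant.

A \emph{domain} is either a whole space $\R^n$ or a \emph{box}, that is, a product of compact intervals of positive length. Domains $\Omega_\ell\subseteq\R^{n_\ell}$, $\ell\in[k-2]$, are \emph{admissible} if the values of layer $\ell$ lie in $\Omega_\ell$ whenever the input lies in $\Omega_0$. Whole spaces, which are the setting of \cite{ressi22}, are always admissible. If $\Omega_0$ is a box, interval arithmetic provides admissible boxes.

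\begin{definition}[Block and Minimum Width]
A \emph{block} of size $M$ with rectifier $\sigma$ is an expression
$$F(x)=d+\sum_{j\in(M]}w_j\,\sigma(\varphi_j(x)),$$
where $d,w_j\in\R^p$ and the \emph{pre-activations} $\varphi_j:\R^n\to\R$ are affine. We denote by $\omega(F,\Omega)$ the least size of a block with the same rectifier that agrees with $F$ on $\Omega$. For a hidden layer $\ell$ of $\NN$ we set
$$F_\ell=g_{\ell+1}\circ\sigma_\ell\circ g_\ell,\qquad \omega_\ell(\NN)=\omega(F_\ell,\Omega_{\ell-1}).$$
\end{definition}

\subsection*{Lumpability}
The \emph{proportional quotient} of $\NN$ is built by visiting the layers $1,\dots,k-1$ in order. In the current network, the neurons of layer $\ell$ are grouped into classes whose rows in $[W_\ell,b_\ell]$ are positive multiples of each other. One representative $v$ is kept in each class. If the row of a neuron $t$ is $\lambda$ times that of $v$, then $t$ is deleted and $\lambda$ times its outgoing weights are added to those of $v$.\footnote{This is the construction in the proof of \cite[Theorem~1]{ressi22}. For it to be sound beyond the first layer, the class sums in the definition of lumpability given there must be read with each term divided by the proportionality coefficient of its source neuron.}

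\section{Affine Lumping of Neural Networks}\label{sec:affine}
A proportional merge is described by two maps. One selects the representatives, and the other restores the deleted neurons by rescaling. We allow both maps to be affine, and we only ask that the next layer notice no difference.

\begin{definition}[Affine Lumping]
Let $\NN$ be a NN with admissible domains. An \emph{affine lumping} with widths $n'_\ell$ is a family of affine maps $P_\ell:\R^{n_\ell}\to\R^{n'_\ell}$ and $Q_\ell:\R^{n'_\ell}\to\R^{n_\ell}$, $\ell\in(k)$, such that
\begin{equation}\label{eq:lump}
g_{\ell+1}\circ Q_\ell\circ\sigma_\ell\circ P_\ell\circ g_\ell=F_\ell\quad\text{on }\Omega_{\ell-1}.
\end{equation}
\end{definition}

\begin{definition}[Reduced NN]
The \emph{reduced network} $\NN'$ has the activations of $\NN$ and the affine maps $g'_\ell=P_\ell\circ g_\ell\circ Q_{\ell-1}$, $\ell\in(k]$, where $Q_0$ and $P_k$ are identities.
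\end{definition}

\begin{proposition}\label{prop:sound}
For every affine lumping, $\sem{\NN'}=\sem{\NN}$ on $\Omega_0$.
\end{proposition}
\begin{proof}
Fix an input in $\Omega_0$, and let $y_\ell$ and $y'_\ell$ be the pre-activations of layer $\ell$ in $\NN$ and in $\NN'$. We show that $y'_\ell=P_\ell(y_\ell)$, which is clear for $\ell=1$. For $\ell<k$, admissibility gives $y_\ell\in g_\ell(\Omega_{\ell-1})$. By the induction hypothesis and \eqref{eq:lump},
$$y'_{\ell+1}=(P_{\ell+1}\circ g_{\ell+1}\circ Q_\ell\circ\sigma_\ell\circ P_\ell)(y_\ell)=P_{\ell+1}(y_{\ell+1}).$$
In particular $y'_k=y_k$.\qed
\end{proof}

By \eqref{eq:lump}, every affine lumping has $n'_\ell\ge\omega_\ell(\NN)$. Our main result shows that this bound can be approached efficiently.

\begin{theorem}\label{thm:main}
Given a NN $\NN$ with admissible domains, one can compute in deterministic polynomial time an affine lumping, and hence a network $\NN'$ with $\sem{\NN'}=\sem{\NN}$ on $\Omega_0$, such that every hidden layer satisfies $n'_\ell\le n_\ell$ and
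$$n'_\ell\le\begin{cases}\frac53\,\omega_\ell(\NN)&\text{if $\Omega_{\ell-1}$ is the whole space},\\[2pt] \frac32\,\omega_\ell(\NN)&\text{if $\Omega_{\ell-1}$ is a box.}\end{cases}$$
\end{theorem}

\begin{example}\label{ex:gap}
By \eqref{eq:split},
$$\sigma(x)-\sigma(-x)+\sigma(y)-\sigma(-y)-\sigma(x+y)=-\sigma(-x-y).$$
No two of the five neurons on the left are positively proportional, and Theorem~\ref{thm:main} replaces them by one. The gap can be arbitrarily large. The block $\sum_{j\in(M]}(\sigma(x-j)-\sigma(j-x))$ is affine, so two neurons suffice for it on $\R$ and one on the interval $0\le x\le M+1$. Its $2M$ neurons all change sign on this interval, and no two are positively proportional. The rules of \cite{prabhakar,ressi22,serra20} therefore keep all of them.
\end{example}

To prove the theorem we first turn the reduction of a block into a choice of signs. We then choose the signs by matroid intersection.

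\subsection*{The Cost of a Choice of Signs}
Fix a block $F$ and a domain $\Omega\subseteq\R^n$. Call a neuron \emph{cutting} if the zero set of its pre-activation is a hyperplane that meets the interior of $\Omega$. Every other neuron is affine on $\Omega$, and is constant if $\Omega=\R^n$. Group the cutting neurons by their hyperplanes, apply \eqref{eq:split}, and drop the terms whose coefficient vanishes. In polynomial time this gives the \emph{normal form}
\begin{equation}\label{eq:normal}
F(x)=d_0+Lx+\sum_{i\in(m]}c_i\,\eta(h_i(x)),\qquad h_i(x)=a_ix+\beta_i,\qquad x\in\Omega .
\end{equation}
Here the $c_i$ are nonzero column vectors, the $a_i$ are nonzero row vectors, and the hyperplanes $H_i=\{h_i=0\}$ are distinct and meet the interior of $\Omega$. The $a_i$ and the rows of $L$ lie in the span of the incoming weight vectors of $F$.

For $s\in\{\pm1\}^m$ and $T\subseteq(m]$, let $A_T$ be the matrix with rows $a_i$, $i\in T$, and put
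$$L_s=L-\gamma\sum_{i\in(m]}s_ic_ia_i,\qquad \delta(s,T)=\rk[L_s;A_T]-\rk A_T .$$
Thus $\delta(s,T)$ is the rank of $L_s$ on the kernel of $A_T$. Finally, let
$$\cost(s,T)=m+|T|+\kappa\,\delta(s,T),\qquad \kappa=\begin{cases}2&\text{if }\Omega=\R^n,\\ 1&\text{if $\Omega$ is a box.}\end{cases}$$
For ReLU on $\R^n$ the next lemma is due to Lindsey \cite{lindsey}, and for scalar outputs to Dereich and Kassing \cite{dereich}. We give a proof that covers all the cases we need.

\begin{lemma}\label{lem:cost}
For any expression \eqref{eq:normal}, $\omega(F,\Omega)=\min_{s,T}\cost(s,T)$. Given $s$ and $T$, one can construct in polynomial time a block of size at most $\cost(s,T)$ that agrees with $F$ on $\Omega$ and whose incoming weight vectors lie in the span of the $a_i$ and the rows of $L$.
\end{lemma}
\begin{proof}
By \eqref{eq:split}, $F(x)$ equals $L_sx+\sum_i c_i\sigma(s_ih_i(x))$ up to a constant, and the sum uses $m$ neurons. Choose $\delta=\delta(s,T)$ rows $z_1,\dots,z_\delta$ of $L_s$ and column vectors $u_i,v_j$ with
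$$L_s=\sum_{i\in T}u_ia_i+\sum_{j\in(\delta]}v_jz_j .$$
Up to a constant, $a_ix$ equals $(\sigma(h_i(x))-\sigma(-h_i(x)))/(2\gamma)$. One of these two neurons is already present, so each $i\in T$ costs one more. The same identity computes $z_jx$ with two neurons. On a box one is enough, because $z_jx=\sigma(z_jx-\mu)+\mu$ for $\mu=\min_{x\in\Omega}z_jx$. This gives the required block.

Conversely, let $F'$ be a block that agrees with $F$ on $\Omega$. Group its cutting neurons by hyperplanes. For each such hyperplane $H$ choose an equation $h_H$, taking $h_H=h_i$ if $H=H_i$. By \eqref{eq:split}, the group of $H$ computes $c_H\eta(h_H)+u_Hh_H$ for some vectors $c_H,u_H$. Each hyperplane occurring in \eqref{eq:normal} or among these groups contains an interior point of $\Omega$ that lies on none of the others. Near that point, the terms of $F-F'$ that do not belong to this hyperplane are affine. Hence every $H_i$ occurs in $F'$ with $c_{H_i}=c_i$, and $c_H=0$ for all other $H$. The remaining affine parts of $F$ and $F'$ therefore coincide.

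Let $T$ be the set of $i$ for which the group of $H_i$ has at least two neurons. For $i\notin T$ the group is a single term $w\sigma(\lambda h_i)$ with $|\lambda|w=c_i$. Hence $u_{H_i}=\gamma s_ic_i$, where $s_i$ is the sign of $\lambda$. Put $s_i=1$ for $i\in T$. Comparing linear parts gives
$$L_s=\sum_{i\in T}(u_{H_i}-\gamma c_i)a_i+L',$$
where $L'$ comes from the neurons outside the groups of $H_1,\dots,H_m$. In particular $\delta(s,T)\le\rk L'$. A group with $c_H=0$ contributes a matrix of rank at most one to $L'$, and contributes zero if it has only one neuron. A neuron that is not cutting contributes a matrix of rank at most one, and contributes zero if $\Omega=\R^n$. So at least $\kappa\rk L'$ neurons lie outside the groups of the $H_i$, and $F'$ has size at least $\cost(s,T)$.\qed
\end{proof}

Let $r=\min_s\rk L_s$ and $q=\delta(s,(m])$. The latter does not depend on $s$. Adding an index to $T$ lowers $\delta(s,T)$ by zero or one, so
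\begin{equation}\label{eq:delta}
q\le\delta(s,T)\le q+m-|T|,\qquad |T|+\delta(s,T)\ge\rk L_s\ge r .
\end{equation}
Lemma~\ref{lem:cost} now gives
\begin{equation}\label{eq:lower}
\omega(F,\R^n)\ge m+r+q,\qquad\quad \omega(F,\Omega)=m+r\quad\text{for a box }\Omega,
\end{equation}
where in each case $m,r,q$ refer to the normal form on the domain in question.

\subsection*{Choosing the Signs}
We use Edmonds' matroid intersection algorithm in the following form \cite[Chapter~41]{schrijver}. Given two matroids on a set $E$, represented by rational vectors and with rank functions $\rho_1,\rho_2$, one can find in polynomial time a set $X\subseteq E$ that minimizes $\rho_1(X)+\rho_2(E\setminus X)$.

\begin{lemma}\label{lem:signs}
One can find in polynomial time $s\in\{\pm1\}^m$ and $U\subseteq(m]$ such that
$$\rk L_s+\rk[L_s;A_U]\le|U|+2r .$$
\end{lemma}
\begin{proof}
Let $B$ be the matrix with columns $\gamma c_i$, and let $E=(m]\times\{\pm1\}$. To $(i,\tau)\in E$ associate the row $(\tau a_i,e_i)\in\R^{n+m}$, where $e_i$ is the $i$-th unit row. For $X\subseteq E$, let $f(X)$ be the rank of the rows of $[L,B]$ together with the rows associated to $X$. The function $f$ is submodular. Put
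$$X^*=\{(i,\tau):(i,-\tau)\notin X\},\qquad \Psi(X)=f(X)+f(X^*).$$
The function $\rho_1=f-f(\emptyset)$ is the rank function of the associated rows modulo the row space of $[L,B]$. Let $\rho_2$ be obtained from $\rho_1$ by exchanging $(i,1)$ and $(i,-1)$ for all $i$. Then $\Psi(X)=2f(\emptyset)+\rho_1(X)+\rho_2(E\setminus X)$, so we can compute a minimizer $X$ of $\Psi$.

Since $(X\cap X^*)^*=X\cup X^*$, submodularity gives $\Psi(X\cap X^*)\le\Psi(X)$. After replacing $X$ by $X\cap X^*$, we may thus assume that $X=\{(i,s_i):i\in S\}$ for some $S\subseteq(m]$ and some signs $s_i$. Let $U=(m]\setminus S$ and put $s_i=1$ for $i\in U$. Then $X^*=X\cup(U\times\{\pm1\})$.

Let $L^\circ=L-\gamma\sum_{i\in S}s_ic_ia_i$, and let $B_U$ consist of the columns of $B$ indexed by $U$. Using the rows of $X$ to clear the other columns of $B$, we get
$$f(X)=|S|+\rk[L^\circ,B_U]\ge|S|+\rk L_s ,$$
because the columns of $L_s-L^\circ$ lie in the column space of $B_U$. For $i\in U$, the two rows associated to $i$ span the same space as $(a_i,0)$ and $(0,e_i)$. Hence
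$$f(X^*)=m+\rk[L^\circ;A_U]=m+\rk[L_s;A_U].$$
Finally, take $\hat s$ with $\rk L_{\hat s}=r$. The set $\hat X=\{(i,\hat s_i):i\in(m]\}$ satisfies $\hat X^*=\hat X$ and $f(\hat X)=m+r$. Therefore $\Psi(X)\le 2m+2r$, and the claim follows from $|S|=m-|U|$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We treat each hidden layer separately. Let $F=F_\ell$, $\Omega=\Omega_{\ell-1}$ and $\omega=\omega_\ell(\NN)$. Compute \eqref{eq:normal}, and then $s$ and $U$ as in Lemma~\ref{lem:signs}. Write $K=\rk L_s$ and $R=\rk[L_s;A_U]$, so that $K\le R$ and $K+R\le|U|+2r$.

If $\Omega$ is a box, \eqref{eq:lower} gives
$$\cost(s,\emptyset)=m+K\le m+r+\tfrac m2\le\tfrac32\,\omega .$$

If $\Omega=\R^n$, choose $T\subseteq U$ indexing a basis of the rows of $A_U$. By \eqref{eq:delta},
$$\cost(s,\emptyset)=m+2K,\qquad \cost(s,T)=m+R+\delta(s,U)\le 2m+R+q-|U| .$$
Together with \eqref{eq:lower}, this yields
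\begin{align*}
\cost(s,\emptyset)+2\cost(s,T)&\le 5m+2(K+R-|U|)+2q\\
&\le 5m+4r+2q\;\le\;5\omega .
\end{align*}
So the cheaper of the two choices costs at most $\frac53\omega$.

If the cost obtained is at least $n_\ell$, let $P_\ell$ and $Q_\ell$ be identities. Otherwise, let $F'(x)=d'+C'\sigma_\ell(A'x+\beta')$ be the block constructed in Lemma~\ref{lem:cost}. The rows of $A'$ lie in the row space of $W_\ell$, so $A'=DW_\ell$ for some matrix $D$. Take a matrix $W^-$ with $W_{\ell+1}W^-W_{\ell+1}=W_{\ell+1}$, and define
$$P_\ell(y)=D(y-b_\ell)+\beta',\qquad Q_\ell(z)=W^-(C'z+d'-b_{\ell+1}).$$
At $x\in\Omega$, the left side of \eqref{eq:lump} is $W_{\ell+1}W^-(F'(x)-b_{\ell+1})+b_{\ell+1}$. This equals $F_\ell(x)$, since $F'(x)-b_{\ell+1}=F_\ell(x)-b_{\ell+1}$ lies in the column space of $W_{\ell+1}$. Hence we have an affine lumping, and Proposition~\ref{prop:sound} applies.

Each pair $(P_\ell,Q_\ell)$ is computed from the original weights by Gaussian elimination and one matroid intersection. The total time is therefore polynomial, whatever the depth.\qed
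\end{proof}

In the proportional quotient, a merge in one layer can enable merges in the next. These gains can be kept.

\begin{corollary}
Let all domains be whole spaces, and let $\bar n_\ell$ be the widths of the proportional quotient of $\NN$. Applied to this quotient, the algorithm returns $\NN'$ with $\sem{\NN'}=\sem{\NN}$ and $n'_\ell\le\min\{\bar n_\ell,\frac53\omega_\ell(\NN)\}$ for all $\ell\in(k)$.
\end{corollary}
\begin{proof}
The quotient is obtained by $k-1$ successive affine lumpings. By \eqref{eq:lump}, an affine lumping replaces the function $F_\ell$ by $P_{\ell+1}\circ F_\ell\circ Q_{\ell-1}$. Composing a block with affine maps does not change its size, so no $\omega_\ell$ increases. Now apply Theorem~\ref{thm:main}.\qed
\end{proof}

\section{Hardness Results}\label{sec:hard}
Let $\iota(G)$ be the largest size of an independent set in a graph $G$. Bansal and Khot \cite{bansal} proved that the Unique Games Conjecture \cite{khot} implies the following statement. For every $\varepsilon>0$, given a graph $G$ on $N$ vertices, it is NP-hard to distinguish between two cases:
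\begin{itemize}
\item[] \textsc{Yes}: two disjoint independent sets cover all but at most $\varepsilon N$ vertices;
\item[] \textsc{No}: $\iota(G)\le\varepsilon N$.
\end{itemize}
A proof of the conjecture appears in the recent preprint \cite{openai}. We keep it as a hypothesis to make the dependence explicit. It enters only through the statement above.

\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{ZPP}$, and fix a rectifier of rational slope. Consider NNs with one hidden layer and identity output activation. For no constant $\theta<5/3$ does a polynomial-time algorithm return, for every such NN, one that is equivalent on $\R^n$ and has at most $\theta$ times the minimum number of hidden neurons. The same holds for $\theta<3/2$ and equivalence on the cube $[-1,1]^n$.
\end{theorem}

One construction serves for both domains. As before, $\kappa=2$ for the whole space and $\kappa=1$ for the cube, so the threshold is $(2\kappa+1)/(\kappa+1)$.

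\subsection*{A Block Associated with a Graph}
Let $G$ have vertex set $V$, with $|V|=N$. The inputs are indexed by $V\times(\kappa]$ and the outputs by $V$. For $u,v\in V$ and $j\in(\kappa]$, let $t_{vuj}$ be a positive integer if $u$ and $v$ are equal or adjacent, and let $t_{vuj}=0$ otherwise. Put $\chi_{vu}=1$ if $u=v$ and $\chi_{vu}=-1$ otherwise.

There are $m=(\kappa+1)N$ hyperplanes, indexed by $V\times[\kappa]$, with the following data:
\begin{itemize}
\item for $v\in V$, the row $a_{(v,0)}$ has entry $t_{vuj}$ in position $(u,j)$, and $c_{(v,0)}$ is the unit column at $v$;
\item for $(u,j)\in V\times(\kappa]$, the row $a_{(u,j)}$ is the unit row at $(u,j)$, and $c_{(u,j)}$ has entry $-\chi_{vu}t_{vuj}$ in position $v$.
\end{itemize}
All these vectors are nonzero. Number the indices by $i\in(m]$, and set
$$h_i(x)=a_ix-\frac{i}{m+1}\,\|a_i\|_1,\qquad F_G(x)=\sum_{i\in(m]}\frac{c_i}{2}\big(\sigma(h_i(x))+\sigma(-h_i(x))\big).$$
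The hyperplane $H_i$ has $\ell_\infty$-distance $i/(m+1)$ from the origin. So the hyperplanes are distinct and meet the interior of the cube. Hence $F_G=\sum_ic_i\eta(h_i)$ is a normal form with $L=0$, and the entry of $L_s$ in row $v$ and column $(u,j)$ is
\begin{equation}\label{eq:entry}
-\gamma\,t_{vuj}\,\big(s_{(v,0)}-\chi_{vu}s_{(u,j)}\big).
\end{equation}

\begin{lemma}\label{lem:yes}
In the \textsc{Yes} case, $\omega(F_G,\Omega)\le(\kappa+1+6\varepsilon)N$ for every choice of $t$.
\end{lemma}
\begin{proof}
For all $j\in[\kappa]$, put $s_{(v,j)}=1$ if $v$ is in the first independent set and $s_{(v,j)}=-1$ otherwise. If $u$ and $v$ both lie in the union of the two sets, then \eqref{eq:entry} vanishes: equal vertices have equal signs, adjacent vertices have opposite signs, and $t_{vuj}=0$ in the remaining case. So the nonzero entries of $L_s$ are covered by at most $\varepsilon N$ rows and $\kappa\varepsilon N$ columns. It follows that $\cost(s,\emptyset)\le m+\kappa(\kappa+1)\varepsilon N$.\qed
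\end{proof}

For the \textsc{No} case we split each row $a_{(v,0)}$ in two. Given $s$ and $\tau\in\{\pm1\}$, let $y_{v,\tau}$ be the row whose entry at $(u,j)$ is $t_{vuj}$ if $\chi_{vu}s_{(u,j)}=\tau$, and $0$ otherwise. By \eqref{eq:entry},
\begin{equation}\label{eq:rows}
a_{(v,0)}=y_{v,1}+y_{v,-1},\qquad \text{row $v$ of }L_s=-2\gamma\,s_{(v,0)}\;y_{v,-s_{(v,0)}} .
\end{equation}
Let $Y^s$ be the $2N\times\kappa N$ matrix with rows $y_{v,\tau}$. The \emph{term rank} of a matrix is the largest number of nonzero entries lying in distinct rows and distinct columns. By K\H{o}nig's theorem, it equals the least number of rows and columns that cover all nonzero entries. Call $t$ \emph{good} if, for every $s$, every submatrix of $Y^s$ has rank equal to its term rank.

\begin{lemma}\label{lem:good}
If the positive entries of $t$ are drawn independently and uniformly from $\{1,\dots,2^{8N+1}\}$, then $t$ is good with probability at least $1/2$.
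\end{lemma}
\begin{proof}
The nonzero positions of $Y^s$ depend only on $G$ and $s$, and they hold distinct variables $t_{vuj}$. So the determinant of a square submatrix of full term rank is a nonzero polynomial of degree at most $2N$. It is enough that none of these determinants vanish. Since $Y^s$ depends on only $\kappa N$ signs, there are at most $2^{\kappa N}2^{2N}2^{\kappa N}\le2^{6N}$ of them. By the Schwartz--Zippel lemma \cite{schwartz}, each vanishes with probability at most $2N/2^{8N+1}$. The union bound and $2N\le2^{2N}$ finish the proof.\qed
\end{proof}

\begin{lemma}\label{lem:no}
If $t$ is good, then $\omega(F_G,\Omega)\ge(2\kappa+1)N-2\kappa\,\iota(G)$.
\end{lemma}
\begin{proof}
We bound $\cost(s,T)$ from below for arbitrary $s$ and $T$. If $\kappa=1$, we may take $T=\emptyset$ by \eqref{eq:lower}. Put
$$T_0=\{v:(v,0)\in T\},\qquad J=(V\times(\kappa])\setminus T,$$
$$I=\{(v,\tau):v\in T_0\text{ or }\tau=-s_{(v,0)}\}.$$
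Let $Y$ be the submatrix of $Y^s$ with rows $I$ and columns $J$. Let $Y_0$ consist of the rows $a_{(v,0)}$, $v\in T_0$, restricted to $J$. The other rows of $A_T$ are exactly the unit rows at the positions outside $J$. By \eqref{eq:rows}, the rows of $Y_0$ and the restrictions to $J$ of the rows of $L_s$ together span the row space of $Y$. Therefore
\begin{equation}\label{eq:diff}
\delta(s,T)=\rk Y-\rk Y_0 .
\end{equation}

Take a smallest cover of the nonzero entries of $Y$ by rows and columns, and let $Z\subseteq J$ be the set of columns not used. The rows used are exactly those that do not vanish on $Z$. Let $\nu_v$ be the number of such rows of the form $(v,\tau)$, and let $\zeta_v\le\kappa$ be the number of columns of the form $(v,j)$ in $Z$. As $t$ is good,
\begin{equation}\label{eq:rankY}
\rk Y=|J|-|Z|+\sum_v\nu_v .
\end{equation}
Let $\xi_v=1$ if $v\in T_0$ and $\nu_v\ge1$, and let $\xi_v=0$ otherwise. If $v\in T_0$ and $\nu_v=0$, then both rows $y_{v,\pm1}$ vanish on $Z$, and so does $a_{(v,0)}$. Hence
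\begin{equation}\label{eq:rankY0}
\rk Y_0\le|J|-|Z|+\sum_v\xi_v .
\end{equation}

For $\tau\in\{\pm1\}$, let $V_\tau$ be the set of vertices $u$ such that $(u,j)\in Z$ and $s_{(u,j)}=\tau$ for some $j$. Call a vertex \emph{exceptional} if it is an isolated vertex of the subgraph induced by $V_1$, or of that induced by $V_{-1}$. The isolated vertices of an induced subgraph form an independent set, so at most $2\iota(G)$ vertices are exceptional.

Suppose that $\zeta_v>0$ and $v$ is not exceptional. Then, for some $\tau$, the set $V_\tau$ contains both $v$ and a neighbour $u$ of $v$. The row $y_{v,\tau}$ is nonzero at a column $(v,j)\in Z$. Since $\chi_{vu}=-1$, the row $y_{v,-\tau}$ is nonzero at a column $(u,j')\in Z$. So every row of $I$ at $v$ is counted by $\nu_v$, and
\begin{equation}\label{eq:local}
(\nu_v,\xi_v)=(2,1)\ \text{ if }v\in T_0,\qquad(\nu_v,\xi_v)=(1,0)\ \text{ if }v\notin T_0 .
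\end{equation}

Let $\kappa=1$. Here $T=\emptyset$ and $|J|=N$, so \eqref{eq:diff} and \eqref{eq:rankY} give
$$\cost(s,\emptyset)=3N+\sum_v(\nu_v-\zeta_v).$$
By \eqref{eq:local}, a summand can be negative only at an exceptional vertex, where it is at least $-1$. The cost is thus at least $3N-2\iota(G)$.

Let $\kappa=2$. Here $|T|=2N-|J|+|T_0|$ and $|T_0|\ge\rk Y_0$. By \eqref{eq:diff}--\eqref{eq:rankY0},
\begin{align*}
\cost(s,T)&\ge5N-|J|+2\rk Y-\rk Y_0\\
&\ge5N+\sum_v(2\nu_v-\xi_v-\zeta_v).
\end{align*}
We always have $2\nu_v-\xi_v\ge0$, and in both cases of \eqref{eq:local} we have $2\nu_v-\xi_v\ge2\ge\zeta_v$. So a summand can be negative only at an exceptional vertex, where it is at least $-2$. The cost is thus at least $5N-4\iota(G)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Suppose that an algorithm achieves a ratio $\theta<(2\kappa+1)/(\kappa+1)$. Choose a rational $\varepsilon>0$ with
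$$\theta(\kappa+1+6\varepsilon)<2\kappa+1-4\varepsilon .$$
Given $G$, draw $t$ as in Lemma~\ref{lem:good}. The block $F_G$ is a NN with one hidden layer of $2m$ neurons, and its weights have $O(N)$ bits. Run the algorithm on it, and accept if the result has fewer than $(2\kappa+1-4\varepsilon)N$ hidden neurons. By Lemma~\ref{lem:yes}, a \textsc{Yes} instance is always accepted. By Lemmas~\ref{lem:good} and~\ref{lem:no}, a \textsc{No} instance is rejected with probability at least $1/2$. Hence $\mathrm{NP}\subseteq\mathrm{coRP}$, which implies $\mathrm{NP}=\mathrm{ZPP}$.\qed
\end{proof}

The proof uses only the size of the returned network. It is therefore just as hard to estimate the minimum width within these factors.

\section{Conclusion}\label{sec:conclusion}
Affine lumping is exact and data free, like proportional lumping, and it also comes within a constant factor of the narrowest replacement of each layer. Under the assumptions of Theorem~\ref{thm:hard}, the best factors achievable in polynomial time are exactly $5/3$ on unrestricted inputs and $3/2$ on boxes. The price is a polynomial running time in place of a linear one.

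Our guarantees are relative to the optimum, and they do not say that a given network can be compressed. On the whole space, Lemma~\ref{lem:cost} shows that a layer whose neurons have distinct hyperplanes and nonzero outgoing weights is already minimal. We have not measured the savings on trained networks. It also remains open whether the reduction of Section~\ref{sec:hard} can be derandomized, and what the thresholds become when a small error is allowed.

\begin{thebibliography}{99}
\bibitem{bansal} Bansal, N., Khot, S.: Optimal long code test with one free bit. In: FOCS (2009)
\bibitem{buchholz} Buchholz, P.: Exact and ordinary lumpability in finite Markov chains. J. Appl. Probab. \textbf{31}, 59--75 (1994)
\bibitem{dereich} Dereich, S., Kassing, S.: On minimal representations of shallow ReLU networks. Neural Networks \textbf{148}, 121--128 (2022)
\bibitem{hochbaum} Hochbaum, D.S.: Complexity and approximations for submodular minimization problems on two variables per inequality constraints. arXiv:1010.1945
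\bibitem{iwata} Iwata, S., Nagano, K.: Submodular function minimization under covering constraints. In: FOCS (2009)
\bibitem{khot} Khot, S.: On the power of unique 2-prover 1-round games. In: STOC (2002)
\bibitem{lee} Lee, S.: NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. arXiv:2610.11313 (2026)
\bibitem{lindsey} Lindsey, K.A.: The geometry of limits in ReLU function spaces. arXiv:2610.33779 (2026)
\bibitem{openai} OpenAI: The Unique Games Theorem. Preprint, \texttt{github.com/openai/math} (2026)
\bibitem{petzka} Petzka, H., Trimmel, M., Sminchisescu, C.: Notes on the symmetries of 2-layer ReLU-networks. In: Northern Lights Deep Learning Workshop (2020)
\bibitem{prabhakar} Prabhakar, P.: Bisimulations for neural network reduction. In: VMCAI (2022)
\bibitem{rama} Ramakrishnan, P.: A complete symmetry classification of shallow ReLU networks. arXiv:2604.14037 (2026)
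\bibitem{ressi22} Ressi, D., Romanello, R., Piazza, C., Rossi, S.: Neural networks reduction via lumping. arXiv:2209.07475 (2022)
\bibitem{ressi24} Ressi, D., Romanello, R., Rossi, S., Piazza, C.: Compressing neural networks via formal methods. Neural Networks \textbf{178}, 106411 (2024)
\bibitem{schrijver} Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
\bibitem{schwartz} Schwartz, J.T.: Fast probabilistic algorithms for verification of polynomial identities. J. ACM \textbf{27}, 701--717 (1980)
\bibitem{serra20} Serra, T., Kumar, A., Ramalingam, S.: Lossless compression of deep neural networks. In: CPAIOR (2020)
\bibitem{serra21} Serra, T., Yu, X., Kumar, A., Ramalingam, S.: Scaling up exact neural network compression by ReLU stability. In: NeurIPS (2021)
\bibitem{stargalla} Stargalla, M., Hertrich, C., Reichman, D.: The computational complexity of counting linear regions in ReLU neural networks. arXiv:2505.16716 (2025)
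\end{thebibliography}

\end{document}
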